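# THE PRICE OF NOT TRUSTING SMOOTHNESS IN CERTIFIED CONTINUAL UNLEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certificates for second-order unlearning in regularization-based continual learning rest on smoothness constants that the learner cannot check. We remove these constants from the certificate and determine the cost. For arbitrary losses and regularizers, and non-adaptive requests in any order, our algorithm's entire memory is within total variation $\delta$ of a run that never saw the deleted tasks. It revisits no data and adds no noise to the published model. Smoothness and stability are needed only for accuracy.

Consider $\ell_2$ regularization of strength $\lambda$ over $\lambda$ tasks, with $d$ parameters, $k$ deletions, and possibly nonconvex losses with $p+2$ bounded derivatives, $p\ge1$. Our distance to the retrained model is then
$$\tilde O\Big(\min\big\{\sqrt d\,k/\lambda,\ \sqrt{k/\lambda}\big\}^{p+1}\Big).$$
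This is optimal up to logarithmic factors among all algorithms that are certified on every stream and make polynomially many local queries, whatever their memory. The lower bound holds for every constant $\varepsilon$ and small $\delta$, when $k$ and $d$ are at least logarithmic and $k/\lambda$ is below a constant. An algorithm allowed to trust smoothness attains $\tilde O(\sqrt d\,(k/\lambda)^{p+1})$. In this range and for $dk\le\lambda$, no calibration from measured quantities can therefore both match its accuracy and be valid on every stream, once $d$ exceeds a polylogarithmic threshold.

## 1 INTRODUCTION

Certified unlearning requires that a model updated after a deletion be nearly indistinguishable from one trained without the deleted data. First-order methods achieve this by further training on the retained data (Neel et al., 2021; Koloskova et al., 2025; Mu & Klabjan, 2025). Second-order methods predict the retrained model from stored derivatives and hide the prediction error with noise (Guo et al., 2020; Sekhari et al., 2021; Qiao et al., 2025; Kuang & Xia, 2026). The second approach suits continual learning (CL), where past data are gone when a request arrives.

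Hu et al. (2026) developed this approach for continual learning-unlearning (CLU) with $\ell_2$ regularization, and obtained second-order error when Hessians are Lipschitz. Anonymous (2026) extended CLU to the regularization-based family (Reg-CL) that includes EWC (Kirkpatrick et al., 2017) and MAS (Aljundi et al., 2018). That work identifies *regularizer mismatch* as a central difficulty. The information stored about a retained task was computed at a point that the deleted tasks helped to choose.

The resulting certificates calibrate noise to suprema over a region of parameter space, and the learner cannot evaluate these suprema. The experiments of Anonymous (2026, Appendix G.2) substitute values measured along the trajectory, and its authors note that the guarantee is then conditional on these values being large enough. The concern is practical: Sarmasarkar et al. (2026) detect substantial leakage when a Hessian-based method is used outside its assumptions. We ask whether second-order accuracy is compatible with a certificate that holds on every stream, and whether measurements can stand in for the unknown constants.

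Our methods build on several earlier ideas.

- Golatkar et al. (2021) linearize a network at weights learned from data that is never deleted. In our setting any task may be deleted.
- Bourtoule et al. (2021) keep models trained on parts of the data.
- Ullah et al. (2021) and Ullah & Arora (2023) reuse training noise by rejection sampling and retrain after a rejection. Retraining is unavailable to us.
- Our correlated noise comes from private continual counting and optimization (Kairouz et al., 2021; Fichtenberger et al., 2023).
- Our lower bound combines tracing (Dwork et al., 2015) with a resisting oracle (Nemirovski & Yudin, 1983). Annamalai (2024) showed that a crafted loss can expose hidden iterates.

Guarantees for untrusted black-box functions have been studied in differential privacy (Linder et al., 2025; Steinke & Steinke, 2025). Unlearning differs because the algorithm learns which data to remove and can then discard selected computations. We know of no earlier CLU certificate that is free of assumptions and has higher-order accuracy, and of no matching lower bound.

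Our contributions are as follows.

- In Section 3, we show that on a smooth, stable stream, replaying Taylor polynomials taken within distance $O(r)$ of the retraining path gives error $O(r^{p+1})$.
- In Section 4, we introduce *anchored unlearning*. It is $(0,\delta)$-certified for every Reg-CL learner and every non-adaptive stream, and the certificate covers its whole memory. It queries each task $\lceil\log_2(1/\delta)\rceil$ times. We bound its error on smooth, stable streams.
- In Section 5, we prove a lower bound that matches up to logarithms for $\ell_2$ regularization with horizon $\lambda$, when $k$ and $d$ are at least logarithmic and $k/\lambda$ is small. In the Hessian case $p=1$, the minimax error is $\tilde\Theta(\min\{dk^2/\lambda^2,\ k/\lambda\})$. If also $\lambda\ge kd^{3/2}$, the lower bound holds even when the certificate may assume bounded gradients and Hessians.

## 2 PROBLEM FORMULATION FOR CLU

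### 2.1 TWO-STAGE CLU WITH LOCAL QUERIES

Task $t\in[T]$ has an empirical loss $f_t:\mathbb R^d\to\mathbb R$ and a symmetric importance matrix $F_t(w)$, such as the Fisher information. Starting from $w_0$ and $A_0=I$, task-additive Reg-CL of strength $\lambda$ computes
$$w_t\in\arg\min_{w\in\mathbb R^d}\Big\{f_t(w)+\tfrac\lambda2(w-w_{t-1})^\top A_{t-1}(w-w_{t-1})\Big\},\qquad A_t=A_{t-1}+\frac{F_t(w_t)}{\lambda}.\tag{1}$$
We regard the state $z=(w,A)$ as a vector in Euclidean space $\mathbb R^D$. Diagonal regularizers have $D=2d$. For $\ell_2$ regularization $F_t=0$, so we drop $A$ and have $D=d$. We write (1) as
$$z_t=z_{t-1}+u_t(z_{t-1}),\tag{2}$$
and call $u_t$ the *update map*. Ties are broken by a fixed rule, and $u_t(z)=0$ if no minimizer exists. All maps are measurable. A *null task* has $u_t=0$.

**Stage I.** The algorithm may query the current task at states of its choice. A query reveals $f_t$ and $u_t$ on an arbitrarily small neighborhood of the queried point, and hence all their derivatives there. The task then becomes unavailable. Memory and computation are unrestricted.

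**Stage II.** The algorithm receives a set $S_t$ of indices of tasks seen so far and not yet deleted. It then publishes a model $\tilde w_t$. We write $S_{\le t}=S_1\cup\dots\cup S_t$.

Tasks and requests are non-adaptive: they do not depend on the algorithm's coins. The algorithm knows $T$ and a deletion budget $k\ge1$. The *retrained model* $w_t^{-S}$ is obtained from (2) by making the tasks in $S$ null.

### 2.2 OBJECTIVES AND GUARANTEES IN CLU

**Definition 2.1 (Certification on a class).** An algorithm is *$(\varepsilon,\delta)$-certified on a class $\mathcal G$ of tasks* if there is a reference law $P^\circ$ with the following properties. It depends only on $t$, the retained tasks with their arrival times, and the requests. For every stream from $\mathcal G$, every request history deleting at most $k$ tasks, every $t$ and every measurable $O$,
$$\Pr(\tilde w_t\in O)\le e^\varepsilon P^\circ(O)+\delta,\qquad P^\circ(O)\le e^\varepsilon\Pr(\tilde w_t\in O)+\delta.$$
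The certificate is *assumption-free* if $\mathcal G$ contains all tasks.

In Anonymous (2026), $P^\circ$ is the retrained model plus Gaussian noise whose variance depends on the requests. Allowing any $P^\circ$ strengthens our lower bound. Our upper bound uses an explicit one, namely our own algorithm run without the deleted data.

**Definition 2.2 (Regular tasks and error).** Fix an integer $p\ge1$. A task is *regular* if:

- $f_t$ is $C^{p+2}$, with derivatives of orders $1,\dots,p+2$ bounded by $1$ in operator norm;
- $F_t\succeq0$ is $C^{p+1}$, with derivatives of orders $0,\dots,p+1$ bounded by $1$.

An algorithm has *error $\alpha$* if, for every regular stream and every request history deleting at most $k$ tasks,
$$\Pr\big(\|\tilde w_T-w_T^{-S_{\le T}}\|\le\alpha\big)\ge1-3\delta.$$

Regular tasks need not be convex. Throughout, $0<\delta\le1/2$, and $c,C$ denote positive constants depending only on $p$. All proofs are in the Appendix.

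## 3 PRELIMINARY RESULTS FOR REG-CL

Fix a time $t$ and a deleted set $S$. In this section we set $u_n=0$ for $n\in S$ and let $z_0,\dots,z_t$ be the retraining path. Perturbations of this path propagate through
$$M_{j,n}=\big(I+\mathrm Du_j(z_{j-1})\big)\cdots\big(I+\mathrm Du_{n+1}(z_n)\big),\qquad M_{j,j}=I.$$

**Definition 3.1 (Stable stream).** Suppose each $u_n$ is $C^{p+1}$ on the closed ball of radius $1/2$ about $z_{n-1}$. Let $\kappa_n$ be the largest norm on that ball of its derivatives of orders $0,\dots,p+1$. For $\Lambda\ge1$, the retained stream is *$(\Gamma,\Lambda)$-stable* if, for all $1\le n\le j\le t$,
$$\kappa_n\le\Gamma,\qquad \|M_{j,n}\|\le\Lambda,\qquad \sum_{i\le j}\|M_{j,i}\|\kappa_i\le\Lambda.$$

This condition concerns only the retained tasks near their own path. It uses norms of products, so temporary expansion is allowed.

**Lemma 3.2.** *There is $K=K(p)\ge1$ such that, if $\lambda\ge4$, $T\le\lambda$ and the retained tasks are regular, the retained stream is $(K/\lambda,Ke^K)$-stable.*

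Stability can also hold over long horizons. Take $\ell_2$ regularization with $\mu$-strongly convex retained tasks and $\kappa_n\le K/\lambda$. Each retained factor of $M_{j,n}$ has norm at most $\lambda/(\lambda+\mu)$, so $\Lambda=\max\{1,K/\mu+K/\lambda\}$ works for every $T$.

Given *anchors* $a_0,\dots,a_t$, let $\hat u_n$ be the degree-$p$ Taylor polynomial of $u_n$ at $a_{n-1}$. The *replay* is
$$x_0=z_0,\qquad x_n=x_{n-1}+\hat u_n(x_{n-1}).\tag{3}$$
For $\ell_2$ regularization and $p=1$, the Jacobian of a replay step is $\lambda(\lambda I+\nabla^2f_n)^{-1}$. This is the propagation operator of Hessian-based unlearning.

**Lemma 3.3 (Replay).** *Let the retained stream be $(\Gamma,\Lambda)$-stable. Let $a_0=z_0$ and $a_n=a_{n-1}+u_n(a_{n-1})+e_n$. Suppose that $\Lambda r\le1/5$ and $\|\sum_{n\le j}M_{j,n}e_n\|\le r$ for all $j\le t$. Then, for all $j\le t$,*
$$\|a_j-z_j\|\le2r,\qquad \|x_j-z_j\|\le5\Lambda r^{p+1}.$$

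The replay uses a deleted task only through the anchors. It is therefore enough to make the anchors forget, and they can afford to be much less accurate than the published model.

## 4 ANCHORED UNLEARNING FOR CLU

Choose a clipping level $\Gamma>0$ and set
$$m=\lceil\log_2(1/\delta)\rceil,\quad \ell=\ln(3mT/\delta),\quad q=1-\frac1{2k},\quad \sigma=6k\ell,\quad c_i=\binom{2i}{i}4^{-i}.$$
The algorithm keeps $m$ independent *copies*. Each starts at $a_0=z_0$ and stores its anchors and Taylor polynomials. All copies use the same one of two anchor rules.

**Stage I.** Each live copy queries task $n$ at $a_{n-1}$ and stores $\hat u_n$. Derivatives that do not exist are recorded as zero. The copy then moves its anchor.

- *Subsampled anchors.* Draw and store $b_n\sim\mathrm{Bernoulli}(1/(2k))$, and set
$$a_n=a_{n-1}+2k\,b_n\,u_n(a_{n-1}).$$
- *Gaussian anchors.* Draw and store $Z_n\sim\mathcal N(0,I_D)$. Let $v_n$ be the projection of $u_n(a_{n-1})/\Gamma$ onto the unit ball, and set
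$$a_n=a_{n-1}+\Gamma(v_n+\zeta_n-\zeta_{n-1}),\qquad \zeta_n=\sigma\sum_{i\le n}c_{n-i}Z_i.\tag{4}$$
Both $\zeta_n$ and $\zeta_{n-1}$ are computed from the currently stored $Z_i$, with $\zeta_0=0$.

**Stage II.** Process the indices $s\in S_t$ one at a time.

- A subsampled copy is erased if $b_s=1$.
- A Gaussian copy absorbs the deleted task into its noise. It recovers $v_s$ from $\hat u_s$ and defines $h_i=c_{i-s}v_s/\sigma$ for $s\le i\le t$, with $h_i=0$ for $i<s$. It replaces $Z=(Z_1,\dots,Z_t)$ by $Z'=Z+h$. It survives with probability
$$\min\big\{1,\ q\exp\big(\tfrac12\|h\|^2-\langle h,Z'\rangle\big)\big\},\tag{5}$$
and is erased otherwise.

Each survivor sets $\hat u_s=0$, and temporary quantities are erased. The algorithm publishes the $w$-component of the replay (3) of the first live copy. If no copy is alive, it publishes $w_0$.

The storage is $O(mtD^{p+1})$ real numbers. For $p=1$ and $\ell_2$ regularization, this is $m$ times the storage of unlearning with full Hessians.

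### 4.1 THE CERTIFICATE

**Theorem 4.1.** *Take arbitrary update maps, any non-adaptive request history, and any $t\le T$. Compare the algorithm with a run that receives the same requests but in which the tasks of $S_{\le t}$ are null. At the end of time $t$, the two memories are within total variation distance $\delta$. With subsampled anchors the distance is $0$. In particular, the algorithm has an assumption-free $(0,\delta)$-certificate.*

The theorem holds for any number and order of deletions. Since it covers the memory, it also covers everything later computed from that memory. Regularizer mismatch contributes nothing to the certificate, because the surviving copies hold derivatives at points distributed as if the deleted tasks had never arrived.

### 4.2 UNLEARNING ERROR AND REG-CL ALGORITHM CHOICE

**Theorem 4.2.** *Suppose $|S_{\le t}|\le k$ and the retained stream is $(\Gamma,\Lambda)$-stable at time $t$. The deleted tasks may be arbitrary. Put*
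$$r=\begin{cases}4\Lambda\sqrt{k\Gamma\ell}&\text{for subsampled anchors},\\ 30\Lambda\,k\Gamma\sqrt D\,\ell^2&\text{for Gaussian anchors}.\end{cases}$$
*If $\Lambda r\le1/5$, then with probability at least $1-3\delta$,*
$$\|\tilde w_t-w_t^{-S_{\le t}}\|\le5\Lambda r^{p+1}.$$

The algorithm does not need to know $\Lambda$. A poor choice of $\Gamma$ can harm accuracy but cannot invalidate the certificate.

The theorem also controls the unlearning loss $\mathcal E_{\rm U}$, the expected gap in average retained risk between the published and retrained models. Project the output onto a bounded closed convex set $\mathcal W$ that contains the retrained model and on which the risks are $L$-Lipschitz. If the hypotheses hold for almost every draw of the data, then
$$\mathcal E_{\rm U}\le L\big(5\Lambda r^{p+1}+3\delta\operatorname{diam}\mathcal W\big).$$
The CL excess risk is that of exact retraining. The choice of regularizer affects this bound only through $\Gamma$, $\Lambda$ and $D$, and the request order does not affect it.

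## 5 THE MINIMAX ERROR OF ASSUMPTION-FREE CLU

We now fix $\ell_2$ regularization, $w_0=0$, and an integer horizon $T=\lambda$. Over this horizon the model can travel a constant distance. Let $\alpha^\star$ be the infimum of the error over all algorithms that have an assumption-free $(\varepsilon,\delta)$-certificate and make at most $Q$ queries in total. Define
$$r_\star=\min\Big\{\frac{\sqrt d\,k}{\lambda},\ \sqrt{\frac k\lambda}\Big\},\qquad \ell_Q=\lceil\ln(3Q/\delta)\rceil.$$

**Theorem 5.1.** *Let $p\ge1$, $\varepsilon\ge0$, $e^\varepsilon\delta\le1/10$ and $Q\ge mT$. Suppose $\ell_Q\le k\le\lambda/C$ and $d\ge C\ell_Q$. Then*
$$c\,\big(r_\star\,\ell_Q^{-3/2}\big)^{p+1}\ \le\ \alpha^\star\ \le\ C\,\big(r_\star\,\ell_Q^{2}\big)^{p+1}.$$
*The upper bound is achieved with $\varepsilon=0$ and at most $m$ queries per task. The lower bound holds even if certification is required only on $C^\infty$ losses with gradient norm at most $1$. If $\lambda\ge kd^{1/2+1/p}$, these losses may also be required to have Hessian norm at most $1$.*

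Logarithmically many queries per task thus achieve, up to logarithms, all that polynomially many can. The rate does not depend on $\varepsilon$. Some lower limit on $k$ is necessary, since running one learner for every possible deleted set gives zero error with at most $T(T+1)^k$ queries.

The proof rests on a conflict between accuracy and certification. To be accurate, the algorithm must query later tasks close to the retraining path. Those queries precede the request, so each of them is correlated with some task that will be deleted. A retained loss can detect this correlation and look like one regular loss when it is present and like another when it is absent. The algorithm's own measurements reveal nothing unusual in either case.

### 5.1 COMPARISON WITH TRUSTED SMOOTHNESS

For comparison, here is the guarantee available when smoothness is assumed. It is the degree-$p$ version of the second-order bound of Hu et al. (2026).

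**Proposition 5.2.** *In the setting of this section, let $k\le\lambda/C$. Some algorithm making one query per task is $(1/2,\delta)$-certified on regular tasks and has error at most $C\sqrt d\,\ln(1/\delta)\,(k/\lambda)^{p+1}$.*

Under the hypotheses of Theorem 5.1 and for $dk\le\lambda$, an assumption-free certificate therefore costs a factor of at least $d^{p/2}$, up to logarithms. For $p=1$ and $\lambda\ge kd^{3/2}$, assuming bounded gradients and Hessians leaves the minimax error at $\tilde\Theta(dk^2/\lambda^2)$. Assuming a third derivative bound as well lowers it to $\tilde O(\sqrt d\,k^2/\lambda^2)$.

Any rule that estimates constants from local measurements and calibrates noise to them is an algorithm in our model. If its error on regular streams is below the lower bound of Theorem 5.1, its certificate is false on some smooth stream.

## 6 CONCLUSION

Smoothness can be moved from the certificate of continual unlearning to its accuracy guarantee while keeping higher-order error. For $\ell_2$ regularization over a horizon of $\lambda$ tasks, we determined the best such error up to logarithms in the range of Theorem 5.1.

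Our accuracy bound requires a stable retraining path, and our lower bound concerns distance to the retrained model rather than excess risk. We work in exact real arithmetic and report no experiments. Adaptive requests and sharp long-horizon rates for accumulating regularizers remain open here.

## A STANDARD FACTS

**(F1)** If $Z\sim\mathcal N(0,I_D)$, then $\Pr(\|Z\|>\sqrt D+\sqrt{2x})\le e^{-x}$.

**(F2)** If $\phi$ is uniform on the unit sphere of an $N$-dimensional subspace and $\tau>0$, then $\Pr(\langle y,\phi\rangle>\tau)\le\exp(-N\tau^2/(2\|y\|^2))$ (Ball, 1997, Lemma 2.2).

**(F3)** Let $\xi$ be a finite sum of martingale differences in Euclidean space. Suppose their norms are at most $b$ and their conditional second moments sum to at most $V$, almost surely. Then $\Pr(\|\xi\|>\sqrt{2Vx}+2bx/3)\le2e^{-x}$. This is the Bernstein form of Pinelis (1994, Theorem 3.4).

**(F4)** Let $\varepsilon\in(0,1)$. Two Gaussians with covariance $2\gamma^2\varepsilon^{-2}\ln(1.25/\delta)I$ and means at distance at most $\gamma$ satisfy the inequalities of Definition 2.1 (Dwork & Roth, 2014, Theorem A.1).

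## B PROOFS FOR THE REPLAY ANALYSIS

**Proof of Lemma 3.2.** The retraining path has $A_n\succeq I$, so $A\succeq I/2$ on the balls of Definition 3.1. There the objective in (1) has Hessian at least $(\lambda/2-1)I\succ0$. Its unique minimizer $w+v$ satisfies
$$v=-\lambda^{-1}G(z,v),\qquad G(z,v)=A^{-1}\nabla f_n(w+v).$$
The derivatives of $G$ of orders $0,\dots,p+1$ are bounded by constants depending only on $p$, and $\|\partial_vG\|/\lambda\le1/2$. By the implicit function theorem, $v$ is $C^{p+1}$ in $z$.

Differentiate the equation $i$ times. This expresses $\mathrm D^iv$ as $\lambda^{-1}(I+\lambda^{-1}\partial_vG)^{-1}$ applied to a fixed polynomial in the derivatives of $G$ and the lower derivatives of $v$. By induction, $\|\mathrm D^iv\|\le C/\lambda$ for $0\le i\le p+1$. The chain rule gives the same bound for the other component of $u_n$, which is $F_n(w+v)/\lambda$.

Hence $\kappa_n\le K/\lambda$ for some $K=K(p)\ge1$. Since $T\le\lambda$, we get $\|M_{j,n}\|\le e^K$ and $\sum_i\|M_{j,i}\|\kappa_i\le Ke^K$. ∎

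**Proof of Lemma 3.3.** We use induction on $j$. Both bounds hold at $j=0$. Write $\vartheta=5\Lambda r^{p+1}$. Since $\Lambda r\le1/5$, we have $r\le1/5$, $\vartheta\le r$ and $\vartheta^2\le5\Lambda r\cdot r^{p+1}\le r^{p+1}$.

Assume both bounds hold before time $j$. For $n\le j$, the points $a_{n-1}$ and $x_{n-1}$ then lie within $1/2$ of $z_{n-1}$. Define
$$\mathcal R_n(y)=u_n(y)-u_n(z_{n-1})-\mathrm Du_n(z_{n-1})(y-z_{n-1}).$$
On that ball, $\|\mathcal R_n(y)\|\le\frac12\kappa_n\|y-z_{n-1}\|^2$. Unrolling the anchor recursion gives
$$a_j-z_j=\sum_{n\le j}M_{j,n}\big(e_n+\mathcal R_n(a_{n-1})\big),$$
so $\|a_j-z_j\|\le r+2\Lambda r^2\le2r$. Unrolling (3) gives
$$x_j-z_j=\sum_{n\le j}M_{j,n}\Big(\mathcal R_n(x_{n-1})+\hat u_n(x_{n-1})-u_n(x_{n-1})\Big).$$
Since $\|x_{n-1}-a_{n-1}\|\le3r$, Taylor's theorem yields
$$\|\hat u_n(x_{n-1})-u_n(x_{n-1})\|\le\kappa_n\frac{(3r)^{p+1}}{(p+1)!}\le\tfrac92\kappa_nr^{p+1}.$$
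Therefore $\|x_j-z_j\|\le\Lambda(\frac12\vartheta^2+\frac92r^{p+1})\le\vartheta$. ∎

## C ANCHORED-UNLEARNING ANALYSIS

We use two properties of the coefficients $c_i$. Their generating function is $(1-x)^{-1/2}$, so $\sum_{i=0}^nc_ic_{n-i}=1$. Induction using $c_{i+1}/c_i=(2i+1)/(2i+2)$ gives $c_i^2\le1/(i+1)$. Hence $\sum_{i<T}c_i^2\le1+\ln T\le\ell$.

### C.1 PROOF OF THEOREM 4.1

**Subsampled anchors.** Use the same coins in both runs. In both, a copy is alive at time $t$ exactly when $b_s=0$ for all $s\in S_{\le t}$. In such a copy the deleted tasks never moved the anchor. Its anchors and retained polynomials therefore agree in the two runs, and its deleted polynomials are zero. The memories are identical.

**Gaussian anchors.** Let $\mathrm{Rec}_S(Z_1,\dots,Z_t)$ be the record of noise vectors, anchors and polynomials that Stage I produces when the tasks in $S$ are null. Define an ideal law $\pi_{S,t}$ for one copy. With probability $1-q^{|S|}$ the copy is erased. Otherwise it equals $\mathrm{Rec}_S(Z)$ for a standard Gaussian $Z$.

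A learning step maps $\pi_{S,t}$ to $\pi_{S,t+1}$. We claim that deleting $s\notin S$ maps $\pi_{S,t}$ to a law within total variation $e^{-\ell}$ of $\pi_{S\cup\{s\},t}$.

*The surviving record.* Replacing $Z$ by $Z'=Z+h$ leaves $\zeta_n$ unchanged for $n<s$. For $s\le n\le t$ it adds
$$\sum_{i=s}^nc_{n-i}c_{i-s}\,v_s=v_s.$$
So the only increment $\zeta_n-\zeta_{n-1}$ that changes is the one at $n=s$, and it gains $v_s$. By (4), making task $s$ null and using $Z'$ reproduces the same anchors. It therefore reproduces the same retained polynomials. After $\hat u_s$ is set to zero, the stored record is exactly $\mathrm{Rec}_{S\cup\{s\}}(Z')$.

*Its law.* The vector $h$ depends only on $Z_1,\dots,Z_{s-1}$, which the shift does not change. Given these, $(Z'_s,\dots,Z'_t)$ is a standard Gaussian translated by a constant. So $Z'$ has density $e^{\mathcal L}$ with respect to the standard Gaussian law $P$, where
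$$\mathcal L=\langle h,Z'\rangle-\tfrac12\|h\|^2.$$
By (5), the surviving part of this law has density $\min\{e^{\mathcal L},q\}$. The ideal law has density $q$. The total variation distance between them is at most
$$\mathbb E_P(q-e^{\mathcal L})_+\le P(\mathcal L<\ln q)\le P\big(\mathcal L<-\tfrac1{2k}\big).$$
Under $P$ and given the first $s-1$ noise vectors, $\mathcal L\sim\mathcal N(-\|h\|^2/2,\|h\|^2)$. Moreover,
$$\|h\|^2\le\frac{\ell}{\sigma^2}=\frac1{36k^2\ell}\le\frac1{2k}.$$
The event therefore requires a deviation of at least $1/(4k)$ below the mean. This has probability at most $\exp(-36\ell/32)\le e^{-\ell}$, which proves the claim.

*Conclusion.* Applying the same randomized operation to two laws cannot increase their total variation distance. There are at most $T$ deletions, so each copy ends within $Te^{-\ell}$ of $\pi_{S_{\le t},t}$. The copies are independent, so the memory is within $mTe^{-\ell}=\delta/3$ of $m$ independent draws from that law.

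In the comparison run, every deletion has $h=0$ and survival probability $q$. That run has exactly the ideal law. ∎

### C.2 PROOF OF THEOREM 4.2

Appendix C.1 lets us pass to the ideal law at a cost of $\delta/3$ in probability for Gaussian anchors, and at no cost for subsampled anchors. Each copy is then alive independently with probability at least $q^k\ge1/2$. So some copy is alive except with probability $2^{-m}\le\delta$.

The first live copy is distributed as a fresh Stage I run on the retained stream. For subsampled anchors, this holds because survival depends only on the bits of deleted tasks. It remains to show that the replay of a fresh run meets the bound with probability at least $1-\delta$.

**Gaussian anchors.** Each $\zeta_n$ is isotropic Gaussian with coordinate variance at most $\sigma^2\ell$. By (F1) and a union bound, with probability at least $1-\delta$,
$$\max_{n\le t}\|\zeta_n\|\le\nu:=\sigma\sqrt\ell\,(\sqrt D+\sqrt{2\ell})\le15k\sqrt D\,\ell^2.$$
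Let $\bar a_n$ follow (4) without clipping, so that $e_n=\Gamma(\zeta_n-\zeta_{n-1})$. Summation by parts gives
$$\sum_{n\le j}M_{j,n}e_n=\Gamma\zeta_j+\Gamma\sum_{n<j}M_{j,n+1}\,\mathrm Du_{n+1}(z_n)\,\zeta_n.$$
Its norm is at most $(1+\Lambda)\Gamma\nu\le r$, so Lemma 3.3 applies to $\bar a$. In particular $\|\bar a_n-z_n\|\le1/2$, and hence $\|u_{n+1}(\bar a_n)\|\le\Gamma$. Clipping is never active, so $a=\bar a$ and the replay bound follows.

**Subsampled anchors.** Define $\bar a$ by the recursion of Lemma 3.3 with
$$e_n=(2kb_n-1)\,u_n(\bar a_{n-1})\,\mathbf 1\{\|\bar a_{n-1}-z_{n-1}\|\le1/2\}.$$
Fix $j$. The matrices $M_{j,n}$ are deterministic, so the terms $M_{j,n}e_n$ are martingale differences. Their norms are at most $2k\Lambda\Gamma$, and their conditional second moments sum to at most
$$2k\sum_{n\le j}\|M_{j,n}\|^2\kappa_n^2\le2k\Lambda^2\Gamma.$$
Apply (F3) and a union bound over $j$. With probability at least $1-2Te^{-\ell}\ge1-\delta$, every sum $\sum_{n\le j}M_{j,n}e_n$ has norm at most
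$$2\Lambda\sqrt{k\Gamma\ell}+\tfrac43\Lambda k\Gamma\ell\le r.$$
The last step uses $k\Gamma\ell\le1$, which follows from $r\le1/5$. Lemma 3.3 now shows that every indicator equals $1$. So $a=\bar a$ and the replay bound follows. ∎

## D MINIMAX ANALYSIS

### D.1 UPPER BOUND IN THEOREM 5.1

By Lemma 3.2, take $\Gamma=K/\lambda$ and $\Lambda=Ke^K$. Use the anchor rule with the smaller $r$. Since $\ell\le\ell_Q$, we have $r\le Cr_\star\ell_Q^2$.

If $\Lambda r\le1/5$, Theorems 4.1 and 4.2 give the claim. Otherwise, always publish $0$. Each regular task moves the model by at most $1/\lambda$, so the error is at most $1\le(5\Lambda r)^{p+1}$. ∎

### D.2 LOWER BOUND IN THEOREM 5.1

**Step 1: parameters.** Set
$$j=\ell_Q,\quad B=\lfloor k/j\rfloor,\quad \beta=B/\lambda,\quad n=\min\{\lfloor d/2\rfloor,\lfloor\lambda/(2B)\rfloor\},\quad \rho=\tfrac1{20}\sqrt{n/j},\quad R=\beta\rho.$$
Taking $C$ large in the hypotheses ensures $n\ge1600j$, and so $\rho\ge2$. We also have $B\ge k/(2j)$, $\beta n\le1/2$ and $n\ge\frac14\min\{d,\lambda/B\}$. Hence
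$$\frac{r_\star}{80\,j^{3/2}}\le R\le\beta\sqrt n\le\frac12.\tag{6}$$
Let $\theta=c_0R^{p+1}$, where $c_0=c_0(p)\le1/2$ is a small constant. Suppose a certified algorithm has error less than $\theta/4$. We derive a contradiction, which by (6) proves the bound.

**Step 2: the early tasks.** Let $\Phi=(\phi_1,\dots,\phi_n)$ be a uniformly random orthonormal $n$-frame in $\mathbb R^d$. The first $nB$ tasks form $n$ groups of size $B$. Each task in group $i$ has loss $-\langle\phi_i,w\rangle$. It is regular and moves the model by $\phi_i/\lambda$.

Independently, choose a uniformly random $j$-subset $\mathcal S\subseteq[n]$. The only request arrives at time $T$ and deletes the groups in $\mathcal S$. These contain $jB\le k$ tasks. Put
$$W=\sum_{i\le n}\phi_i,\qquad U=\sum_{i\notin\mathcal S}\phi_i.$$
After the early tasks, the retrained model is $\beta U$.

Let $V$ be the orthogonal complement of the retained vectors. It has dimension at least $n$. Form $\Phi'$ by replacing $(\phi_s)_{s\in\mathcal S}$ with a conditionally independent uniform orthonormal $j$-frame of $V$.

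**Step 3: the late tasks.** The remaining $\lambda-nB\ge\lambda/2$ tasks all have the same loss, which is one of $0$, $g$ and $g^*$.

Fix a unit vector $e$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Define
$$g(w)=-\theta\,\langle e,w-\beta U\rangle\;\psi\big(\|w-\beta U\|^2/R^2\big).$$
By scaling, $|g|\le\theta R$ and $\|\mathrm D^ig\|\le C\theta R^{1-i}$ for $1\le i\le p+2$. These constants do not depend on $d$. So $g$ is regular for small $c_0$.

Within distance $R/2$ of $\beta U$, the gradient of $g$ is $-\theta e$. Since $\theta\le R/2$, each late task with loss $g$ moves the retrained model by exactly $\theta e/\lambda$. The final retrained models for late losses $0$ and $g$ are thus at least $\theta/2$ apart. Let $O_0$ and $O_1$ be the open balls of radius $\theta/4$ around them. These balls are disjoint.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,3/8]$ and to $0$ on $[5/8,\infty)$. Define
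$$g^*(w)=g(w)\prod_{s\in\mathcal S}\chi\big(\langle w,\phi_s\rangle/\beta\big).$$
The vectors $\phi_s$ are orthonormal, so the product has gradient norm at most $C\sqrt j/\beta$ and Hessian norm at most $Cj/\beta^2$. Using $R\sqrt j/\beta=\sqrt n/20$ and (6), we obtain
$$\|\nabla g^*\|\le C\theta\sqrt n\le Cc_0\beta^2n^{3/2}\le Cc_0,$$
$$\|\nabla^2g^*\|\le\frac{C\theta n}{R}\le Cc_0\Big(\frac{k\sqrt d}{\lambda}\Big)^pd.$$
Choose $c_0$ so that $g$ and $g^*$ are both $\frac1{32}$-Lipschitz, and so that $\|\nabla^2g^*\|\le1$ whenever $\lambda\ge kd^{1/2+1/p}$. Then $g^*$ belongs to each class of losses named in the theorem.

**Step 4: what a query sees.** Write a query point as $\beta y$. On the ball of radius $\beta/8$ around it:

- (a) if $\|y-U\|>\rho+1$, then $g^*=g=0$;
- (b) if $\langle y,\phi_s\rangle\ge3/4$ for some $s\in\mathcal S$, then $g^*=0$;
- (c) if $\langle y,\phi_s\rangle\le1/4$ for all $s\in\mathcal S$, then $g^*=g$.

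For a $\frac1{32}$-Lipschitz loss, every minimizer in (1) lies within $1/(32\lambda)\le\beta/32$ of the starting point. So if two such losses agree on this ball, they have the same minimizers from every starting point within $\beta/16$ of $\beta y$. In each case above, one of the two losses is regular, so the minimizer is unique. The two losses therefore give identical answers to the query.

**Step 5: with $\Phi$, the loss $g^*$ looks like $0$.** Run the algorithm on the stream $(\Phi,0)$. All its queries precede the request, so they are jointly independent of $\mathcal S$ given $\Phi$.

Suppose a query is not in case (a). Then
$$\|y-W\|\le\rho+1+\sqrt j\le\sqrt n/10.$$
For any $y$ with $\|y-W\|\le\sqrt n/10$, Bessel's inequality shows that the set
$$\mathcal B(y)=\{i:\langle y-W,\phi_i\rangle<-1/4\}$$
has at most $0.16n$ elements. Every $i\notin\mathcal B(y)$ satisfies $\langle y,\phi_i\rangle\ge3/4$, because $\langle W,\phi_i\rangle=1$.

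So a query avoids both (a) and (b) only if $\|y-W\|\le\sqrt n/10$ and $\mathcal S\subseteq\mathcal B(y)$. This has probability at most $0.16^j\le e^{-j}$. Except with probability $Qe^{-j}\le\delta/3$, every query to a late task is in case (a) or (b). On that event, induction over the queries shows that the run on $(\Phi,g^*)$ with the same coins is identical to the run on $(\Phi,0)$.

**Step 6: with $\Phi'$, the loss $g^*$ looks like $g$.** Run the algorithm on $(\Phi',g)$. Condition on $\mathcal S$, $\Phi'$ and the algorithm's coins. This determines $U$, $g$ and all queries, while each $\phi_s$ with $s\in\mathcal S$ remains uniform on the unit sphere of $V$.

A query not in case (a) has $\|y-U\|\le2\rho$. Since $U\perp V$, (F2) gives
$$\Pr\big(\langle y,\phi_s\rangle>1/4\big)=\Pr\big(\langle y-U,\phi_s\rangle>1/4\big)\le\exp\Big(-\frac n{128\rho^2}\Big)\le e^{-3j}.$$
Except with probability $Qje^{-3j}\le\delta/3$, every query to a late task is in case (a) or (c). On that event, the run on $(\Phi',g^*)$ is identical to the run on $(\Phi',g)$.

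**Step 7: the contradiction.** By averaging, fix $\mathcal S,\Phi,\Phi'$ for which the exceptional probabilities in Steps 5 and 6, now over the coins alone, sum to at most $\delta$.

The streams $(\Phi,0)$ and $(\Phi',g)$ are regular. Their outputs therefore lie in $O_0$ and $O_1$, respectively, each with probability at least $1-3\delta$. Let $P_0$ and $P_1$ be the output laws on $(\Phi,g^*)$ and $(\Phi',g^*)$. Then
$$P_0(O_0^c)+P_1(O_1^c)\le7\delta.$$
These last two streams have the same retained tasks and the same requests, so they share a reference law $P^\circ$. Since $O_0$ and $O_1$ are disjoint,
$$1\le P^\circ(O_0^c)+P^\circ(O_1^c)\le7e^\varepsilon\delta+2\delta\le9e^\varepsilon\delta\le\tfrac9{10}.$$
This is a contradiction. ∎

### D.3 PROOF OF PROPOSITION 5.2

Use as anchors the ordinary $\ell_2$ trajectory on all tasks, and never correct it. At each time, replay the retained Taylor polynomials.

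In Lemma 3.3, we then have $e_n=0$ for retained tasks and $\|e_n\|\le1/\lambda$ for deleted tasks. So we may take $\Lambda=Ke^K$ and $r=\Lambda k/\lambda$. The hypothesis $k\le\lambda/C$ ensures $\Lambda r\le1/5$. The replay is thus within $\gamma=5\Lambda r^{p+1}$ of the retrained model.

Add the noise of (F4) with $\varepsilon=1/2$. This certifies the output against the retrained model plus the same noise. By (F1), with probability at least $1-\delta$ the error is at most
$$\gamma+2\gamma\sqrt{2\ln(1.25/\delta)}\,\big(\sqrt d+\sqrt{2\ln(1/\delta)}\big)\le C\sqrt d\,\ln(1/\delta)\,(k/\lambda)^{p+1}.\qquad∎$$
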